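# Dependence of the condition numbers of scaled total least squares problems on the scale

Claude

*Autonomous unpublished manuscript*

**Abstract** The scaled total least squares (STLS) problem for an overdetermined system $Ax\approx b$ passes from least squares (LS) through total least squares (TLS) to data least squares (DLS) as its scale $\lambda$ runs from $0$ through $1$ to $\infty$. Formulas for its condition numbers are known at each fixed scale. In this paper, we ask how much the conditioning can be improved by moving away from LS. We first prove that the relative normwise condition number, in any fixed weighted Frobenius norm, is nondecreasing in $\lambda$. The LS condition number is therefore a lower bound, and this bound can be attained. We then show that nothing similar holds for componentwise perturbations. If the dimensions are unrestricted, any two continuous functions $3\le f\le g$ on $[0,\infty]$ can be approximated uniformly by the mixed and componentwise condition numbers of one problem, whose solution and normwise condition number are almost independent of $\lambda$. With $n$ unknowns, the largest number of arbitrarily large swings is of order $n$ for the mixed condition number and is $2n^2+\mathcal O(n)$ for the componentwise one. We assume throughout that $A$ has full column rank, the system is inconsistent, $A^Tb\ne0$, and the Golub–Van Loan condition holds.

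**Keywords** Scaled total least squares · Least squares · Condition number · Mixed and componentwise condition number · Lower bound · Monotonicity

**Mathematics Subject Classifications** 65F20 · 65F35

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m>n$, let $b\in\mathbb R^m$, and let $\lambda>0$. The scaled total least squares (STLS) problem of Rao [12] and Paige and Strakoš [11] is

$$\min\|[E\ \ e]\|_F\quad\text{subject to}\quad (A+E)\lambda x=\lambda b-e. \tag{1.1}$$

It is the total least squares (TLS) problem when $\lambda=1$. Its limits as $\lambda\to0$ and $\lambda\to\infty$ are the least squares (LS) and data least squares (DLS) problems.

Zhou, Lin, Wei and Qiao [15] gave expressions for the normwise, mixed and componentwise condition numbers of (1.1). They also showed that, as $\lambda\to0$, the last two tend to the LS condition numbers of Cucker, Diao and Wei [3]. Later work produced simpler exact formulas [1, 4, 10, 13, 14], and Jia and Li [9] estimated the normwise TLS condition number from both sides within a constant factor. These results treat one scale at a time.

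The usual comparison between scales goes back to Golub and Van Loan [6]. TLS subtracts a multiple of the identity from $A^TA$, and it is therefore said to be always worse conditioned than LS; see also [2, p. 180] and the introduction of [9]. We know of no proof of this statement for the relative condition number of the solution. It does not follow from the shift alone: the exact formula contains a negative rank-one term, and it is divided by the norm of the solution, which also grows with $\lambda$.

In this paper we prove the statement for normwise perturbations, in a stronger form, and refute it for componentwise perturbations. Under the assumptions of Section 2, our results are as follows.

1. In a fixed weighted Frobenius norm, the relative condition number is nondecreasing in $\lambda$ (Theorem 3.1). This gives an attainable lower bound for the condition number of [15]. At finitely many given scales, every nondecreasing sequence of values at least one occurs, up to a factor depending only on those scales and the weight (Theorem 3.2).
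2. With unrestricted dimensions, the mixed and componentwise condition numbers can follow any continuous curves $3\le f\le g$ to any accuracy (Theorem 4.1). Thus the limit relations of [15] admit no rate that depends only on $\lambda$, the relative singular value gap and the relative change in the solution.
3. With $n$ unknowns, these two condition numbers can make $\Theta(n)$ and $2n^2+\mathcal O(n)$ arbitrarily large swings respectively, and no more (Theorem 4.2).

Already for $3\times2$ matrices, the componentwise TLS condition number can be about $3.12$ while those of LS and DLS are arbitrarily large. The idea of asking which curves can occur is borrowed from the work of Greenbaum, Pták and Strakoš [8] on GMRES.

We write $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean or spectral, infinity and Frobenius norms. The coordinate vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Absolute values, quotients and inequalities of vectors are entrywise, with $0/0=0$ and $c/0=\infty$ for $c\ne0$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

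Section 2 describes the solution path and its derivative. Section 3 treats the normwise condition number, and Section 4 the mixed and componentwise ones. Section 5 works out the $3\times2$ example, and Section 6 concludes.

## 2 Preliminaries

In this section we recall how the STLS solutions are parametrized by a shift, and then give their first order perturbation. We assume that

$$\operatorname{rank}A=n,\qquad b\notin\mathcal R(A),\qquad A^Tb\neq0,$$

where $\mathcal R(A)$ is the range of $A$. Let $\hat\sigma_1\ge\dots\ge\hat\sigma_n$ be the singular values of $A$, with left singular vectors $\hat u_i$. Put $D=A^TA$ and $d_i=\hat\sigma_i^2$. For $0\le t<d_n$ define

$$K=(D-tI)^{-1},\qquad x=KA^Tb,\qquad r=b-Ax. \tag{2.1}$$

A prime denotes differentiation in $t$. Direct calculation gives

$$A^Tr=-tx,\qquad K'=K^2,\qquad x'=Kx,\qquad (b^Tr)'=-\|x\|_2^2, \tag{2.2}$$

and

$$b^Tr=\|r\|_2^2-t\|x\|_2^2=\min_y\left(\|b-Ay\|_2^2-t\|y\|_2^2\right). \tag{2.3}$$

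At $t=0$ we have the LS solution $x_{LS}$ and its residual $r_{LS}$.

Let $\sigma_{n+1}$ be the smallest singular value of $[A\ \ \lambda b]$. The Schur complement of $D-tI$ in $[A\ \ \lambda b]^T[A\ \ \lambda b]-tI$ is $\lambda^2b^Tr-t$. Hence the Golub–Van Loan condition $\sigma_{n+1}<\hat\sigma_n$ holds exactly when the secular equation

$$\lambda^{-2}=\psi(t):=\frac{b^Tr}{t}=\frac{\|r_{LS}\|_2^2}{t}-\sum_{i=1}^n\frac{(\hat u_i^Tb)^2}{d_i-t} \tag{2.4}$$

has a root in $(0,d_n)$. The root is then $t=\sigma_{n+1}^2$, and the STLS solution is $x_\lambda=x(t)$; see [6, 11, 15].

We call $\lambda\in(0,\infty]$ *admissible* if (2.4) has such a root. We also call $\lambda=0$ admissible, with $t=0$. For $\lambda=\infty$, equation (2.3) shows that $x(t)$ minimizes $\|b-Ay\|_2/\|y\|_2$, so it is the DLS solution.

Since $\psi$ decreases strictly from $+\infty$, the admissible scales form an interval on which $t$ increases strictly. The corresponding shifts are exactly those $t\in[0,d_n)$ for which $b^Tr\ge0$.

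The next lemma is a form of the first order formula of [10, 15]. We include a proof that covers both ends of the scale.

**Lemma 2.1** *At a fixed admissible $\lambda$, the derivative of $x_\lambda$ in the direction $(\Delta_A,\Delta_b)$ is*

$$\dot x=K\left(\Delta_A^Tr+A^T\Delta_0\right)+2\phi\,(r^T\Delta_0)Kx, \tag{2.5}$$

*where $\Delta_0=\Delta_b-\Delta_Ax$ and $\phi=t/\|r\|_2^2$. The first term is the derivative with $t$ held fixed.*

*Proof* Let $\lambda>0$. By (2.2)–(2.4), the derivative of $b^Tr-\lambda^{-2}t$ in $t$ is $-(\|x\|_2^2+\lambda^{-2})=-1/\phi$. By (2.3), its derivative in the data is $2r^T\Delta_0$. The implicit function theorem gives $\dot t=2\phi\,r^T\Delta_0$. This also holds at $\lambda=0$, where $t=\phi=0$. Differentiating $A^T(b-Ax)+tx=0$ now gives (2.5). □

## 3 Normwise condition number

In this section we first prove monotonicity and then give a converse. To compare two scales, we must measure the perturbations in the same norm at both.

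**Definition 3.1** For a weight $0<\theta<\infty$ and an admissible $\lambda$, let

$$\kappa_\theta(\lambda):=\lim_{\epsilon\to0}\ \sup_{\|[\Delta_A\ \ \theta\Delta_b]\|_F\le\epsilon\|[A\ \ \theta b]\|_F}\frac{\|\Delta_x\|_2}{\epsilon\|x_\lambda\|_2},$$

where $\Delta_x$ is the change in $x_\lambda$ caused by $(\Delta_A,\Delta_b)$.

The number $\kappa_{STLS}$ of [15] is $\kappa_\lambda(\lambda)$. Let $J$ be the linear map $(\Delta_A,\theta\Delta_b)\mapsto\dot x$, and put

$$C=JJ^T,\qquad\Gamma=C/\|x\|_2^2.$$

Then $\kappa_\theta(\lambda)=\|[A\ \ \theta b]\|_F\,\|\Gamma\|_2^{1/2}$. We also use

$$\xi=\frac{x}{\|x\|_2},\qquad P=I-\xi\xi^T,\qquad \bar k=\xi^TK\xi,\qquad B=\frac{\theta^{-2}D+(b^Tr)I}{\|x\|_2^2}.$$

At admissible scales, $B$ is positive definite and commutes with $K$.

Formula (3.1) below is known for $\theta=1$; see [1, 9] for TLS and [13] for STLS. The identity that we need is (3.3).

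**Lemma 3.1** *At admissible scales,*

$$C=K\left((\theta^{-2}+\|x\|_2^2)D+\|r\|_2^2I-2txx^T\right)K, \tag{3.1}$$

$$\Gamma=K+K(B+2tP)K. \tag{3.2}$$

*For any $y\in\mathbb R^n$, with $z=Ky$ and $w=Pz$,*

$$\tfrac12\,y^T\Gamma'y=z^TB(K-\bar kI)z+w^T(I+2tK)w. \tag{3.3}$$

*Proof* Put $p=Az+2\phi(x^Tz)r$. By (2.5),

$$J^Ty=(rz^T-px^T,\ \theta^{-1}p).$$

Since $r^TAz=-tx^Tz$, we have $\|p\|_2=\|Az\|_2$ and $r^Tp=tx^Tz$. Therefore

$$y^TCy=\|r\|_2^2\|z\|_2^2+(\theta^{-2}+\|x\|_2^2)\|Az\|_2^2-2t(x^Tz)^2,$$

which is (3.1). Substituting $\|r\|_2^2=b^Tr+t\|x\|_2^2$ gives (3.2).

By (2.2), $B'=-I-2\bar kB$ and $\xi'=PK\xi$. The second identity gives $z^TP'z=-2(z^T\xi)\xi^TKw$. Differentiating (3.2), we obtain

$$\begin{aligned}y^T\Gamma'y&=\|z\|_2^2+2z^TK(B+2tP)z+z^T(B'+2P+2tP')z\\&=2z^TB(K-\bar kI)z+2\|w\|_2^2+4t\left(z-(z^T\xi)\xi\right)^TKw.\end{aligned}$$

This is (3.3). □

The first term on the right of (3.3) can be negative. The main step of the next proof shows that the second term compensates for it whenever $y$ is a direction of greatest sensitivity.

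**Theorem 3.1** *Fix $0<\theta<\infty$. Let $0\le\lambda_1<\lambda_2\le\infty$ be admissible, with shifts $t_1<t_2$. Then $C(t_2)-C(t_1)$ is positive definite, and*

$$\kappa_\theta(\lambda_1)\le\kappa_\theta(\lambda_2)\le\frac{\hat\sigma_n^2}{\hat\sigma_n^2-t_2}\,\kappa_\theta(0). \tag{3.4}$$

*Proof* We have $C'=\|x\|_2^2(\Gamma'+2\bar k\Gamma)$, and (3.2) gives $y^T\Gamma y\ge z^TBz$. By (3.3),

$$y^TC'y\ge2\|x\|_2^2\,z^TBKz>0\qquad(y\ne0).$$

This proves the first assertion.

Now let $t>0$. Let $\ell$ be the largest eigenvalue of $\Gamma$, with unit eigenvector $y$, and put

$$W=\ell K^{-2}-K^{-1}-B.$$

By (3.2), $K^{-1}(\ell I-\Gamma)K^{-1}=W-2tP$. Hence

$$W\succeq2tP,\qquad Wz=2tw. \tag{3.5}$$

Use an orthonormal eigenbasis of $D$. The matrices $K$, $B$ and $W$ are diagonal in this basis, with entries $k_i$, $B_i$ and $W_i$. Both $k_i=1/(d_i-t)$ and

$$B_ik_i=\frac{\theta^{-2}d_i+b^Tr}{\|x\|_2^2(d_i-t)}$$

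are largest at $i=n$. Consequently

$$k_i^2W_i=\ell-k_i-B_ik_i^2\ \ge\ \ell-k_n-B_nk_n^2=k_n^2W_n\ \ge\ 0. \tag{3.6}$$

We draw two conclusions from (3.6). First, $W_n$ is the smallest of the $W_i$. By (3.5), the quadratic form of $W$ is at least $2t$ on unit vectors of the hyperplane $\xi^\perp$, so at most one $W_i$ is below $2t$. Thus

$$W_i\ge2t\qquad(i<n).$$

Second, $\ell\ge k_n+B_nk_n^2\ge k_i+B_ik_ik_n$, and so

$$k_iW_i\ge B_i(k_n-k_i).$$

By (3.5), $w_i=W_iz_i/(2t)$. For $i<n$ it follows that

$$2tk_iw_i^2=\frac{W_i}{2t}\,k_iW_iz_i^2\ge B_i(k_n-k_i)z_i^2.$$

The inequality is trivial for $i=n$. Summing over $i$ and substituting into (3.3), we find

$$\tfrac12\,y^T\Gamma'y\ge(k_n-\bar k)\,z^TBz+\|w\|_2^2\ge0.$$

The function $\ell(t)$ is Lipschitz on $[t_1,t_2]$. At an interior point where it is differentiable, $\ell'=y^T\Gamma'y$, because $\ell(\tau)-y^T\Gamma(\tau)y$ has a minimum at $\tau=t$. Hence $\ell$ is nondecreasing, which proves the first inequality in (3.4).

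For the second inequality, note that $\|x\|_2$ increases and that

$$\left(\frac{\|r\|_2^2}{\|x\|_2^2}\right)'=\left(t+\frac{b^Tr}{\|x\|_2^2}\right)'=-\frac{2\bar k\,b^Tr}{\|x\|_2^2}\le0.$$

Dropping the negative term in (3.1) therefore gives $\Gamma(t)\preceq(DK)\Gamma(0)(DK)$. Since $\|DK\|_2=d_n/(d_n-t)$, the proof is complete. □

By the first assertion, the absolute condition number $(y^TCy)^{1/2}$ of every nonzero linear function $y^Tx_\lambda$ increases strictly with $\lambda$. Taking $\lambda_1=0$ and $\theta=\lambda_2$ in (3.4), and evaluating (3.1) at $t=0$, gives the following lower bound.

**Corollary 3.1** *For every admissible $0<\lambda<\infty$,*

$$\kappa_{STLS}\ge\frac{\|[A\ \ \lambda b]\|_F}{\hat\sigma_n\|x_{LS}\|_2}\left(\lambda^{-2}+\|x_{LS}\|_2^2+\frac{\|r_{LS}\|_2^2}{\hat\sigma_n^2}\right)^{1/2}. \tag{3.7}$$

The right side is Gratton's LS condition number [7] in the same norm. Example 1 in Section 5 shows that equality can hold. It is necessary to keep the weight fixed in Theorem 3.1, since (3.7) shows that $\kappa_\lambda(\lambda)\to\infty$ as $\lambda\to0$.

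We next show that, up to a bounded factor, monotonicity is the only restriction on the values at finitely many scales.

**Theorem 3.2** *Fix $\theta$ and $0<\lambda_1<\dots<\lambda_p<\infty$. There is a constant $c$, depending only on these numbers, with the following property. For any $1\le\kappa_1\le\dots\le\kappa_p$, there is a problem with $n=p+1$ and $m=p+2$ for which every $\lambda_j$ is admissible and*

$$\kappa_j/c\le\kappa_\theta(\lambda_j)\le c\,\kappa_j\qquad(j=1,\dots,p).$$

*Proof* Choose $a_0>\lambda_1^{-2}>a_1>\dots>a_{p-1}>\lambda_p^{-2}>a_p=0$. Then choose $0<\eta\le\frac12$ so small that

$$a_j+3\eta a_0<\lambda_j^{-2}<\frac{a_{j-1}}{1+\eta}\qquad(j=1,\dots,p).$$

Put $\beta_i=a_{i-1}-a_i$ and $\tau_i=\eta^2/\kappa_i$, and let

$$A=\begin{bmatrix}\operatorname{diag}(\sqrt{1+\tau_1},\dots,\sqrt{1+\tau_p},1)\\0\end{bmatrix},\qquad b=\left[\sqrt{\beta_1\tau_1},\dots,\sqrt{\beta_p\tau_p},\,0,\,\sqrt{a_0}\right]^T.$$

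Since $\sum\beta_i=a_0$, equation (2.4) gives

$$\psi(1-\tau)=\frac{a_0\tau}{1-\tau}+\sum_{i=1}^p\frac{\beta_i\tau}{\tau_i+\tau}.$$

At $\tau=\eta\tau_j$, the first term is at most $2\eta a_0$, the terms with $i\le j$ sum to at most $\eta a_0$, and the others sum to at most $a_j$. At $\tau=\tau_j/\eta\le\frac12$, the terms with $i\ge j$ sum to at least $a_{j-1}/(1+\eta)$. Thus $\lambda_j$ is admissible, and its shift $t=1-\tau$ satisfies $\eta\tau_j<\tau<\tau_j/\eta$.

At this shift,

$$\|x\|_2^2\ge\frac{\beta_j\tau_j}{(\tau_j+\tau)^2}\ge\frac{\beta_j}{4},\qquad\|B\|_2\le\frac{4(2\theta^{-2}+\lambda_j^{-2})}{\beta_j}.$$

Also $\|K\|_2=1/\tau$ and $Pe_n=e_n$. By (3.2),

$$\tau^{-2}\le e_n^T\Gamma e_n\le\|\Gamma\|_2\le(3+\|B\|_2)\,\tau^{-2}.$$

The assertion follows, since $1\le\|[A\ \ \theta b]\|_F^2\le2(p+1)+2\theta^2a_0$. □

## 4 Componentwise condition numbers

We now allow each entry of the data to change by a small fraction of itself. No weight is needed, because $b$ and $\lambda b$ have the same relative perturbations. The terminology is that of Gohberg and Koltracht [5].

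**Definition 4.1** For an admissible $\lambda$, let

$$S=\sum_c\left|c\,\frac{\partial x_\lambda}{\partial c}\right|\in\mathbb R^n,$$

where $c$ runs over the entries of $[A\ \ b]$. The mixed and componentwise condition numbers are

$$\mu(\lambda):=\frac{\|S\|_\infty}{\|x_\lambda\|_\infty},\qquad\nu(\lambda):=\left\|\frac{S}{x_\lambda}\right\|_\infty.$$

These are the numbers $\mu^M_{STLS}$ and $\nu^M_{STLS}$ of [15]. When $x_\lambda$ has no zero component, they are exactly the first order amplification factors for $|\Delta_A|\le\epsilon|A|$ and $|\Delta_b|\le\epsilon|b|$.

Clearly $\mu\le\nu$. Taking $(\Delta_A,\Delta_b)=(-A,b)$ in (2.5) and using (2.2)–(2.3), we also get

$$S\ge\left|2x+4\phi\,(b^Tr)\,x'\right|. \tag{4.1}$$

As $x^Tx'>0$, this implies $|x|^TS\ge2\|x\|_2^2$, and hence $\nu\ge2$.

Let $T=T(t)$ be defined like $S$, but with the shift held fixed. It makes sense for any right-hand side and any $0\le t<\hat\sigma_n^2$. If $a_i^T$ is the $i$th row of $A$, then (2.5) gives

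$$T=\sum_{i,j}|A_{ij}|\,\left|r_iKe_j-x_jKa_i\right|+\sum_i|b_i|\,|Ka_i|, \tag{4.2}$$

and, at admissible scales,

$$|S-T|\le2\phi\,|r|^T\left(|b|+|A||x|\right)|Kx|. \tag{4.3}$$

The following lemma is the basis of our constructions. In two rows of the matrix, the terms $r_iKe_j$ and $x_jKa_i$ of (4.2) nearly cancel in all but two components. What remains is proportional to a prescribed function $h(t)$. Large entries in those rows amplify this remainder without changing the solution.

**Lemma 4.1** *Let $\omega_1,\dots,\omega_q\ge\omega>2$ and $0\ne\gamma\in\mathbb R^q$. Put*

$$u_l(t)=\frac{\omega_l}{\omega_l-t},\qquad h(t)=\sum_{l=1}^q\gamma_lu_l(t),\qquad\pi_l=\frac{|\gamma_l|/\omega_l}{\max_k|\gamma_k|/\omega_k}.$$

*There are $A_\epsilon\in\mathbb R^{(q+3)\times(q+2)}$ and $b_\epsilon\in\mathbb R^{q+3}$ such that, as $\epsilon\to0^+$, the square of the smallest singular value of $A_\epsilon$ is at least $\omega-o(1)$, and, uniformly for $0\le t\le2$,*

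$$x_l\to u_l,\qquad(Kx)_l\to\frac{u_l}{\omega_l-t},\qquad T_l\to u_l(2u_l+\pi_l|h|)\qquad(l\le q),$$

$$x_l\to1,\qquad(Kx)_l\to0,\qquad T_l\to3\qquad(l=q+1,\ q+2).$$

*Proof* Append two zeros to $\gamma$, and put

$$s=\tfrac12(e_{q+1}+e_{q+2}),\qquad v=e_{q+1}-e_{q+2},\qquad a=\epsilon^{-1}s-\gamma,$$

$$L_0=\left(8\max_k|\gamma_k|/\omega_k\right)^{-1},\qquad L=L_0\epsilon^{-2}.$$

The system $A_\epsilon x\approx b_\epsilon$ consists of the equations

$$\sqrt{\omega_l}\,x_l\approx\sqrt{\omega_l}\quad(l\le q),\qquad a^Tx\approx\epsilon^{-1},\qquad(s\pm Lv)^Tx\approx2.$$

Thus

$$D=\sum_{l\le q}\omega_le_le_l^T+aa^T+2ss^T+2L^2vv^T.$$

Suppose that $\|A_\epsilon z\|_2=1$. Then $\sum_{l\le q}z_l^2\le1/\omega$, while $s^Tz=\epsilon(a+\gamma)^Tz=\mathcal O(\epsilon)$ and $v^Tz=\mathcal O(\epsilon^2)$. Hence $\|z\|_2^2\le1/\omega+\mathcal O(\epsilon^2)$. This proves the singular value bound, and shows that $K=\mathcal O(1)$ on $[0,2]$.

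Direct multiplication gives

$$\begin{aligned}(D-tI)v&=(4L^2-t)v,\\(D-tI)(2s)&=\epsilon^{-1}a+2(1-t)s,\\(D-tI)(e_l+2\epsilon\gamma_ls)&=(\omega_l-t)e_l+2\epsilon\gamma_l(1-t)s\qquad(l\le q).\end{aligned} \tag{4.4}$$

The last two identities imply $Ka=\mathcal O(\epsilon)$ and $Ke_l=e_l/(\omega_l-t)+\mathcal O(\epsilon)$. Put $\hat\gamma=\sum_l\gamma_le_l/(\omega_l-t)$. Using $s=\epsilon(a+\gamma)$ and then (4.4) again, we obtain

$$Ks=\epsilon\hat\gamma+\mathcal O(\epsilon^2),\qquad Ka=2\epsilon s+\mathcal O(\epsilon^2),\qquad Kv=\frac{v}{4L^2-t}. \tag{4.5}$$

Since $A_\epsilon^Tb_\epsilon=\sum_l\omega_le_l+\epsilon^{-1}a+4s$, we have

$$x=2s+\sum_l\omega_lKe_l+2(1+t)Ks.$$

The limits of $x$ and $Kx$ follow. Moreover $v^Tx=0$, so the last two components of $x$ have the common value $y=s^Tx$. By the symmetry of $K$, (4.5) and $s^T\hat\gamma=0$,

$$y=1+\epsilon h(t)+\mathcal O(\epsilon^2). \tag{4.6}$$

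The last two residuals are both $2-y$. Multiplying $A_\epsilon^Tr=-tx$ by $2s^T$ gives $\epsilon^{-1}r_{q+1}+2(2-y)=-2ty$, so $r_{q+1}=\mathcal O(\epsilon)$.

We now evaluate (4.2) row by row. For $j>q$ we have $e_j=s\pm v/2$, and hence $Ke_j=\mathcal O(\epsilon)$.

*Row $l\le q$.* Its contribution is $\omega_l(1+|1-2x_l|)\,|Ke_l|$, which tends to $2u_l^2e_l$.

*Row $q+1$.* The right-hand side contributes $\epsilon^{-1}|Ka|\to2s$. The entries $-\gamma_l$ contribute $\mathcal O(\epsilon)$. Each of the two entries $1/(2\epsilon)$ contributes

$$(2\epsilon)^{-1}\left|r_{q+1}Ke_j-yKa\right|\to s.$$

The total tends to $4s$.

*The last two rows.* Their right-hand sides contribute $\mathcal O(\epsilon)$. Their four nonzero matrix entries have modulus $L\pm\frac12$. For $j>q$, (4.5) and (4.6) give

$$\begin{aligned}(2-y)Ke_j-yK(s\pm Lv)&=2(1-y)Ks\mp(yL+\mathcal O(1))Kv\\&=-2\epsilon^2h\hat\gamma\mp\frac{v}{4L}+\mathcal O(\epsilon^3).\end{aligned}$$

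The vectors $\hat\gamma$ and $v$ have disjoint supports, and $|v|=2s$. The total therefore tends to $8L_0|h|\,|\hat\gamma|+2s$.

Since $8L_0|\hat\gamma_l|=\pi_lu_l$, adding the contributions proves the lemma. □

The main result of this section follows by approximating the desired curves with such functions $h$.

**Theorem 4.1** *Let $f,g$ be continuous real functions on $[0,\infty]$ with $3\le f\le g$, and let $0<\delta<1$. There are $m$, $n$, $A$ and $b$ for which every $\lambda\in[0,\infty]$ is admissible and*

$$|\mu(\lambda)-f(\lambda)|\le\delta,\qquad|\nu(\lambda)-g(\lambda)|\le\delta.$$

*Moreover, for every $\lambda$ and every weight $\theta$, we have $x_\lambda>0$ and*

$$t\le\delta\hat\sigma_n^2,\qquad|x_\lambda-x_{LS}|\le\delta\,x_{LS},\qquad1\le\frac{\kappa_\theta(\lambda)}{\kappa_\theta(0)}\le\frac1{1-\delta}. \tag{4.7}$$

*Proof* Put $\alpha=\lambda^2/(1+\lambda^2)\in[0,1]$. Define $F(\alpha)=f(\lambda)$ and $G(\alpha)=g(\lambda)$, and extend both functions to $[0,2]$ by their values at $1$. Let $\omega\ge5$. The constants in $\mathcal O(1/\omega)$ below depend only on $\max g$.

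The functions $1/(\tilde\omega-t)$ with $\tilde\omega\ge\omega$ span a dense subspace of $C[0,2]$. Indeed, by taking divided differences in $\tilde\omega$, we see that their closed span contains $(\omega-t)^{-k}$ for all $k\ge1$. These powers span an algebra that separates points and vanishes nowhere, so the Stone–Weierstrass theorem applies. We can therefore choose functions $h_1,h_2$ as in Lemma 4.1 that lie within $1/\omega$ of $F-2$ and $G-2$ respectively.

Apply the lemma to $h_1$ and $h_2$, and divide the right-hand side of the second system by $\omega$. This divides its vectors $x$, $Kx$ and $T$ by $\omega$. Let $(A_0,b_0)$ be the direct sum of the two systems. Denote its solution path by $z(t)$ and its vector (4.2) by $T_0(t)$. Zero entries contribute nothing to (4.2), so $T_0$ is obtained by stacking the vectors of the two systems.

We have $u_l=1+\mathcal O(1/\omega)$, $\max_l\pi_l=1$ and $3\le F\le G$. Hence, for small enough $\epsilon$, we have $A_0^TA_0\succeq(\omega-1)I$ and, on $[0,2]$,

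$$z>0,\qquad|z'|\le\frac2\omega z,\qquad\|z\|_\infty=1+\mathcal O(1/\omega),$$

$$\|T_0\|_\infty=F+\mathcal O(1/\omega),\qquad\|T_0/z\|_\infty=G+\mathcal O(1/\omega). \tag{4.8}$$

It remains to make the shift $t$ close to $\alpha$ and to control $S-T$. Keep $(A_0,b_0)$ fixed, and for a large integer $N$ put

$$A=\begin{bmatrix}A_0&0\\0&\sqrt N\,I_N\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}N^{-1/2}b_0\\\mathbf 1\\1\end{bmatrix}.$$

These data satisfy the assumptions of Section 2. With $\zeta=N/(N-t)$, we have

$$x=N^{-1/2}\begin{bmatrix}z\\\zeta\mathbf 1\end{bmatrix},\qquad T=N^{-1/2}\begin{bmatrix}T_0\\2\zeta^2\mathbf 1\end{bmatrix}. \tag{4.9}$$

As $N\to\infty$, uniformly on $[0,2]$,

$$b^Tr\to1-t,\qquad|r|^T(|b|+|A||x|)\to1+2t.$$

For large $N$ we thus have $\psi(2)<0$. Hence every $\lambda\in[0,\infty]$ is admissible, with $t<2$. Equation (2.4) reads $(1-\alpha)t=\alpha\,b^Tr$, so $t-\alpha\to0$ uniformly in $\lambda$.

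The last residual is $1$, so $\phi\le2$. For large $N$ we also have $|Kx|=|x'|\le2x/\omega$, and (4.3) gives

$$|S-T|\le24\,|Kx|\le\frac{48}{\omega}\,x.$$

Combine this with (4.8), (4.9) and the uniform continuity of $F$ and $G$. For large $N$ we obtain

$$\mu(\lambda)=f(\lambda)+\mathcal O(1/\omega),\qquad\nu(\lambda)=g(\lambda)+\mathcal O(1/\omega).$$

Finally, $t/\hat\sigma_n^2\le2/(\omega-1)$, and integrating $|x'|\le2x/\omega$ gives $e^{-4/\omega}x_{LS}\le x_\lambda\le e^{4/\omega}x_{LS}$. Taking $\omega$ large proves all the assertions except the last one in (4.7), which then follows from (3.4). □

Since $\nu\ge2$, the number $3$ in Theorem 4.1 cannot be replaced by any number below $2$.

The dimensions in Theorem 4.1 depend on $f$, $g$ and $\delta$. We now ask how much oscillation is possible when they are fixed.

**Definition 4.2** A condition number *makes $k$ swings by the factor $R>1$* if there are a level $\rho>0$ and admissible scales $\lambda_0<\dots<\lambda_k$ at which its values are alternately at most $\rho$ and greater than $R\rho$, starting with either. We require that no $x_{\lambda_j}$ has a zero component.

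By Theorem 3.1, $\kappa_\theta$ makes at most one swing.

**Theorem 4.2** *Let $n\ge4$.*

(i) *If $R\ge n\sqrt{m(n+1)}$, then for every $m\times n$ problem, $\mu$ makes at most $8n-2$ swings by the factor $R$, and $\nu$ makes at most $2n^2+4n$.*

(ii) *For every $R$, there is an $(n+2)\times n$ problem for which $\mu$ makes $2n-6$ swings by the factor $R$.*

(iii) *There is an $(n+1)\times n$ problem for which $\nu$ makes $2(n-1)(n-2)$ swings by every factor $R$.*

*Proof* (i) Let $\chi=\det(D-tI)$. The entries of $\chi K$ and of $X=\chi x$ are polynomials in $t$ of degree at most $n-1$. Those of $\chi r$ and $\chi\Delta_0$ have degree at most $n$. The polynomial $Q=\|\chi r\|_2^2$ has degree at most $2n$ and is positive on $[0,d_n)$. By (2.5),

$$\chi^2Q\,\dot x=Q\,(\chi K)\left(\Delta_A^T\chi r+A^T\chi\Delta_0\right)+2t\,(\chi r)^T(\chi\Delta_0)\,(\chi K)X,$$

which has degree at most $4n-1$. Hence

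$$Y_i=\sum_c\left(\chi^2Q\,c\,\frac{\partial (x_\lambda)_i}{\partial c}\right)^2$$

is a polynomial in $t$ of degree at most $8n-2$. Put

$$\Theta_\mu=\frac{\sum_iY_i}{\chi^2Q^2\sum_iX_i^2},\qquad\Theta_\nu=\sum_i\frac{Y_i}{\chi^2Q^2X_i^2}.$$

There are $m(n+1)$ entries $c$. The standard inequalities between vector norms therefore give, for $\varphi=\mu$ and for $\varphi=\nu$,

$$\Theta_\varphi/n\le\varphi^2\le mn(n+1)\,\Theta_\varphi.$$

If $\varphi$ makes $k$ swings, then $\Theta_\varphi\le n\rho^2$ at the low points and $\Theta_\varphi>n\rho^2$ at the high points. So, for a suitable constant $\Theta_0$, the difference $\Theta_\varphi-\Theta_0$ alternates strictly in sign at $k+1$ increasing shifts.

Multiply this difference by $\chi^2Q^2\sum_iX_i^2$ in the case of $\mu$, and by $\chi^2Q^2\prod_iX_i^2$ in the case of $\nu$. These factors are positive at the $k+1$ shifts. We obtain a nonzero polynomial with at least $k$ roots. Its degree is at most $8n-2$ in the first case, and at most $6n+2n(n-1)=2n^2+4n$ in the second.

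(ii) Let $q=n-2$, and fix distinct $\omega_l>2$ and points $0<t_1<\dots<t_{q-1}<1$. By partial fractions,

$$h(t)=M\prod_{i=1}^{q-1}(t-t_i)\Big/\prod_{l=1}^q(\omega_l-t)$$

has the form required in Lemma 4.1, for every $M>0$. Fix one point in each of the $q$ open intervals into which the $t_i$ divide $(0,1)$. Take

$$A=\begin{bmatrix}A_\epsilon\\0\end{bmatrix},\qquad b=\begin{bmatrix}\eta b_\epsilon\\1\end{bmatrix},$$

choosing first $M$ large, then $\epsilon$ small, and then $\eta>0$ small.

As $\eta\to0$, both $b^Tr$ and $|r|^T(|b|+|A||x|)$ tend to $1$ uniformly on $[0,1]$. Thus every $t\in(0,1)$ belongs to an admissible scale, and (4.3) gives $|S-T|\le3|Kx|$. By Lemma 4.1, $x>0$, and $\mu$ is bounded independently of $M$ at the zeros $t_i$. At the other $q$ points it tends to infinity with $M$. This gives $2q-2=2n-6$ swings.

(iii) Let $V$ be the orthogonal matrix with columns $v_j=(-1)^j(\frac2n\mathbf 1-e_j)$. It has no zero entries, and consecutive columns have opposite signs in $n-2$ positions. For small $\eta>0$ put $d_j=1+\eta^{2j}$ and

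$$A=\begin{bmatrix}\operatorname{diag}(\sqrt{d_j})\,V^T\\0\end{bmatrix},\qquad b=\left[\frac{\eta}{\sqrt{d_1}},\dots,\frac{\eta^n}{\sqrt{d_n}},\ \beta\right]^T.$$

Then $x(t)=\sum_i\eta^iv_i/(d_i-t)$. At $t_j=1-\eta^{2j}$,

$$2\eta^jx(t_j)=\sum_i\frac{2\eta^{i+j}}{\eta^{2i}+\eta^{2j}}\,v_i=v_j+\mathcal O(\eta).$$

For small $\eta$, at least $n-2$ components of $x$ therefore change sign in each of the $n-1$ intervals $(t_j,t_{j+1})$.

We can make these zeros distinct. Replacing $V$ by $UV$, with $U$ orthogonal, replaces $x$ by $Ux$. The map $(U,t)\mapsto Ux(t)/\|x(t)\|_2$ is a submersion from $O(n)\times(0,1)$ to the unit sphere. The pairs $(U,t)$ at which two given components vanish thus form a submanifold of codimension two, whose projection to $O(n)$ has measure zero. Choose $U$ outside these finitely many null sets, and so close to $I$ that the signs at the $t_j$ are unchanged.

Finally, choose $\beta$ so large that $\psi(t_n)>0$. We now have $(n-1)(n-2)$ distinct finite positive admissible scales, at each of which some component $x_i$ has an isolated zero. Near such a zero $|x_i'/x_i|\to\infty$, so $\nu\to\infty$ by (4.1). Fix low points before, between and after these scales, avoiding all zeros of components. Then choose one high point sufficiently near each of the scales. This gives the required swings for every $R$. □

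## 5 Numerical examples

Both kinds of behaviour can be seen in one small problem. All figures in this section are obtained from closed formulas. For $L\ge3$ let

$$A=\begin{bmatrix}L&-L\\L&-L\\3&3\end{bmatrix},\qquad b=\begin{bmatrix}1\\-1\\4\end{bmatrix}.$$

The eigenvectors of $D$ are $\mathbf 1$ and $v=[1,-1]^T$, with eigenvalues $18$ and $4L^2$. By (2.1) and (2.4),

$$x=y\mathbf 1,\qquad y=\frac{12}{18-t},\qquad r=[1,\,-1,\,4-6y]^T,\qquad\lambda^2=\frac{3y-2}{y(3-4y)}.$$

All scales are admissible. As $\lambda$ runs from $0$ to $\infty$, $t$ runs from $0$ to $2$ and $y$ from $2/3$ to $3/4$. At $\lambda=1$ we have $y=1/\sqrt2$.

**Example 1** By (3.2), $\mathbf 1$ and $v$ are also eigenvectors of $\Gamma$. The eigenvalue belonging to $\mathbf 1$ does not depend on $L$, and by (3.3) it does not depend on $t$. The other eigenvalue is $\mathcal O(L^{-2})$. For fixed $\theta$ and large $L$, $\kappa_\theta(\lambda)$ is therefore exactly constant in $\lambda$. Thus equality is attained in the first inequality of (3.4) and in (3.7).

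**Example 2** Put

$$\vartheta=1-2\phi\|x\|_2^2=\frac{1-2\lambda^2y^2}{1+2\lambda^2y^2}.$$

This number decreases from $1$ to $-1$ and vanishes only at $\lambda=1$. By (2.5),

$$\frac{\partial x}{\partial A_{ij}}=K\left(\frac{r_i}{2}\left(\vartheta\mathbf 1-(-1)^jv\right)-ya_i\right),\qquad\frac{\partial x}{\partial b_i}=K\left(a_i+\frac{(1-\vartheta)r_i}{2y}\mathbf 1\right).$$

Here $K\mathbf 1=y\mathbf 1/12$ and $Kv=v/(4L^2-t)$. Pairing terms by means of $|p+q|+|p-q|=2\max\{|p|,|q|\}$, we obtain

$$\begin{aligned}\mu(\lambda)=\nu(\lambda)={}&2\sum_\pm\max\left\{\frac{L|\vartheta|}{24},\frac{L^2\pm L/(2y)}{4L^2-t}\right\}+\frac2y\max\left\{\frac{1-\vartheta}{24},\frac{L}{4L^2-t}\right\}\\&+\frac{6y-\vartheta r_3}{4}+1+\frac{(1-\vartheta)r_3}{6y}.\end{aligned}$$

As $L\to\infty$, this equals $|\vartheta|L/6+\mathcal O(1)$ for $\lambda\ne1$, while at $\lambda=1$ it tends to $1+3/\sqrt2$. So, for componentwise perturbations, TLS can be arbitrarily better conditioned than both LS and DLS. Table 1 shows that neither the solution nor the singular value gap gives any sign of this.

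**Table 1** The solution, the gap and the condition numbers for $L=6\cdot10^8$

| $\lambda$ | $x_1=x_2$ | $\hat\sigma_n-\sqrt t$ | $\mu=\nu$ |
|---|---|---|---|
| $0$ (LS) | $0.6667$ | $4.24$ | $1.00\cdot10^8$ |
| $1$ (TLS) | $0.7071$ | $3.23$ | $3.12$ |
| $10$ | $0.7492$ | $2.83$ | $9.82\cdot10^7$ |
| $\infty$ (DLS) | $0.7500$ | $2.83$ | $1.00\cdot10^8$ |

## 6 Concluding remarks

Under the assumptions of Section 2, increasing the scale never improves the condition number in a fixed weighted Frobenius norm. The LS value is an attainable lower bound, and (3.4) gives a rate of convergence to it. For the mixed and componentwise condition numbers there is no such comparison. In unrestricted dimensions they can approximate any continuous curves $3\le f\le g$, even when the solution hardly moves and the problem satisfies the Golub–Van Loan condition by a wide margin.

All these statements concern first order sensitivity. We have not determined the best number in $[2,3]$ that can replace $3$ in Theorem 4.1, or the leading constant for the number of swings of $\mu$ in Theorem 4.2. It would also be useful to know whether Theorem 3.1 extends to several right-hand sides.

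## References

1. Baboulin, M., Gratton, S.: A contribution to the conditioning of the total least-squares problem. SIAM J. Matrix Anal. Appl. **32**, 685–699 (2011)
2. Björck, Å.: Numerical Methods for Least Squares Problems. SIAM, Philadelphia (1996)
3. Cucker, F., Diao, H., Wei, Y.: On mixed and componentwise condition numbers for Moore-Penrose inverse and linear least squares problems. Math. Comput. **76**, 947–963 (2007)
4. Diao, H.-A., Sun, Y.: Mixed and componentwise condition numbers for a linear function of the solution of the total least squares problem. arXiv:1612.08337 (2016)
5. Gohberg, I., Koltracht, I.: Mixed, componentwise, and structured condition numbers. SIAM J. Matrix Anal. Appl. **14**, 688–704 (1993)
6. Golub, G.H., Van Loan, C.F.: An analysis of the total least squares problem. SIAM J. Numer. Anal. **17**, 883–893 (1980)
7. Gratton, S.: On the condition number of linear least squares problems in a weighted Frobenius norm. BIT **36**, 523–530 (1996)
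8. Greenbaum, A., Pták, V., Strakoš, Z.: Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. **17**, 465–469 (1996)
9. Jia, Z., Li, B.: On the condition number of the total least squares problem. Numer. Math. **125**, 61–87 (2013)
10. Li, B., Jia, Z.: Some results on condition numbers of the scaled total least squares problem. Linear Algebra Appl. **435**, 674–686 (2011)
11. Paige, C.C., Strakoš, Z.: Scaled total least squares fundamentals. Numer. Math. **91**, 117–146 (2002)
12. Rao, B.D.: Unified treatment of LS, TLS and truncated SVD methods using a weighted TLS framework. In: Van Huffel, S. (ed.) Recent Advances in Total Least Squares Techniques and Errors-in-Variables Modeling, pp. 11–20. SIAM, Philadelphia (1997)
13. Wang, S., Li, H., Yang, H.: A note on the condition number of the scaled total least squares problem. arXiv:1708.00557 (2017)
14. Xie, P., Xiang, H., Wei, Y.: A contribution to perturbation analysis for total least squares problems. Numer. Algorithms **75**, 381–395 (2017)
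15. Zhou, L., Lin, L., Wei, Y., Qiao, S.: Perturbation analysis and condition numbers of scaled total least squares problems. Numer. Algorithms **51**, 381–399 (2009)
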